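# Minimax Rates for Network-Supervised Nonlinear Dimension Reduction: Sparsity, Heterogeneity and Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Net-NDR method of Wang, Zheng and Zhao uses a network to choose nonlinear projections of nodal covariates. Its known convergence rate is at best $n^{-1/8}$. Under the same conditions, we improve this to $n^{-1/4}$. We also show that, for the recommended edge transformation, these conditions force the conditional link probability of a node to equal $1/2$. We remove this restriction and determine the minimax rate under the generalized graphon model, in both the $L^2$ norm and the reproducing kernel Hilbert space norm. The rate is sharp up to constants, jointly in the sample size, the sparsity, the size of the latent effects and the extent of their dependence. A spectrally truncated estimator attains it at every smoothness level. An exact recovery result for community detection follows.

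*Key words and phrases:* Dependent edges, Generalized graphon model, Minimax rate, Nonlinear dimension reduction, Sparse network.

## 1. Introduction

When the nodes of a network carry covariates, the edges indicate which features of the covariates matter. Zhao et al. (2022) turned this observation into a linear dimension reduction method. Wang, Zheng and Zhao (in press), hereafter WZZ, developed a nonlinear version, Net-NDR, in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Their main estimation result (Theorem 2, equation (3.10)) bounds the $\mathcal H$-norm error of each projection function by

$$
O_p\Big(\epsilon^{1/2}+\frac{1}{n^{1/2}\epsilon^{3/2}}+\frac{m_{\rm net}}{\epsilon n^{1/2}}+\frac{e_n}{\epsilon}\Big). \tag{1.1}
$$

Here $\epsilon$ is a ridge parameter, $m_{\rm net}$ measures the dependence among edges, and $e_n$ is an approximation error.

This result has three limitations. First, no choice of $\epsilon$ makes (1.1) smaller than $n^{-1/8}$, and no lower bound accompanies it. Second, its assumptions are restrictive. With the recommended edge transformation and a universal kernel, they require each node to be linked to half of the network in conditional expectation (Proposition 1). Third, if a node shares latent variables with up to $d_{\max}$ nodes, consistency is obtained only for $d_{\max}\log n=o(n^{1/2})$.

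The contributions of this paper are as follows. First, we sharpen (1.1) for the same estimator under the same conditions (Theorem 1). Second, we find the minimax rate under the generalized graphon model, assuming smoothness only of the target functions (Theorems 2 and 3).

To describe this rate, let $\rho$ be the scale of the link probabilities, $\tau$ the size of the latent effects, and $d$ the average number of nodes with which a node shares latent variables. Let $\beta>0$ be the smoothness of the targets, and let the covariance eigenvalues decay as $j^{-b}$. Put

$$
\epsilon_*=\Big(\frac{\tau^2}{n}+\frac1{n^2\rho}\Big)^{\frac{b}{(2\beta+1)b+1}}+\Big(\frac{1+\tau^2d}{n}\Big)^{\frac1{2\beta+1}}. \tag{1.2}
$$

The minimax rate is $\epsilon_*^{\beta+1/2}$ in $L^2$ and $\epsilon_*^{\beta}$ in $\mathcal H$. The smoothness assumed by WZZ corresponds to $\beta=1$. For $\rho=\tau=1$, the $\mathcal H$-norm rate thus improves from

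$$
n^{-1/8}+(d_{\max}\log n/n^{1/2})^{1/3}\qquad\text{to}\qquad n^{-b/(3b+1)}+(d/n)^{1/3},
$$

and no estimator does better over the class.

### 1.1 Related works

**Rates for kernel dimension reduction.** For independent observations, Li and Song (2017) obtained the rate $n^{-1/4}$ for generalized sliced inverse regression (GSIR). Choi, Tang and Li (2026) used eigenvalue decay to approach $n^{-1/3}$. Luo (2026) connected GSIR with supervised Laplacian embedding. Effective dimensions, source conditions and spectral truncation are standard in kernel regression (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018), and we borrow all three. Kostic et al. (2023) analyzed principal component truncation for eigenfunctions of compact Koopman operators.

**Dyadic and clustered data.** Graham, Niu and Powell (2021) showed that node effects make the number of nodes the effective sample size in dyadic regression. One of our four lower bounds adapts their device of revealing a node-level response. Cattaneo, Feng and Underwood (2024) obtained degeneracy-dependent minimax rates for dyadic density estimation. A sum of nonparametric and parametric terms also occurs for discretely sampled curves (Cai and Yuan, 2011).

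Our targets differ from those above. They are eigenfunctions of an unnormalized Laplacian operator, which is generally not compact (von Luxburg, Belkin and Bousquet, 2008), and the link function is only assumed to be measurable. We know of no earlier minimax result for this problem.

### 1.2 Organization and notations

Section 2 introduces the model and two estimators. Section 3 states the rates, and Section 4 relates them to other methods. All proofs are in the Supplementary Materials at the end.

**Notations.** The separable RKHS $\mathcal H$ has kernel $\mathcal K$, feature map $\phi$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_{\mathcal H}$. For operators, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms, and $T_\epsilon=T+\epsilon I$. We write $\phi_{ij}=\phi(X_i)-\phi(X_j)$, $\bar g=g-Eg(X_1)$ for $g\in\mathcal H$, and $\operatorname{ave}_{i\ne j}=[n(n-1)]^{-1}\sum_{i\neq j}$. The positive constants $c,C$ may change from line to line. They never depend on $n,\epsilon,\rho,\tau$ or $d$.

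## 2. Methodology

### 2.1 Data and assumptions

We observe covariates $X_1,\dots,X_n$ and a symmetric adjacency matrix $(w_{ij})$. Let $s_{ij}$ be a decreasing transformation of $w_{ij}$. WZZ recommend $s_{ij}=1-2w_{ij}$.

**Assumption 1.** *The $X_i$ are i.i.d. with law $P$, and $E\mathcal K(X_1,X_1)^2<\infty$.*

Let $\Sigma$ be the covariance operator of $\phi(X_1)$. We take $\Sigma$ to be injective. Otherwise we pass to the orthogonal complement of its null space, which almost surely contains every $\phi_{ij}$. Put
$$\langle g,g'\rangle_P=\langle g,\Sigma g'\rangle={\rm cov}\{g(X_1),g'(X_1)\}.$$
Let $\Sigma\psi_j=\mu_j\psi_j$, where $\mu_1\ge\mu_2\ge\cdots$ and the $\psi_j$ are orthonormal for $\langle\cdot,\cdot\rangle_P$. The effective dimension is $N(\epsilon)=\sum_j\mu_j/(\mu_j+\epsilon)$.

Our principal model is the generalized graphon model of Zhao et al. (2022) and WZZ, with a sparsity factor added.

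**Definition 1** (Sparse generalized graphon model). Let $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_n$ be independent latent variables, independent of the covariates. Node $i$ carries $U_i=((\xi_l)_{l\in\mathcal N_i},\zeta_i)$ for a fixed set $\mathcal N_i$. Let $h_{ij}(x,y)\in[0,1]$ be a measurable function of $(x,y,U_i,U_j)$, with $h_{ji}(y,x)=h_{ij}(x,y)$. Given all covariates and latent variables, the $w_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho\,h_{ij}(X_i,X_j)$, where $0<\rho\le1$.

Write $h=\operatorname{ave}_{i\ne j}Eh_{ij}$. The model has *heterogeneity* at most $\tau\in[0,1]$ and *dependence* at most $d\in[1,n]$ if

$$
\sup_{i\neq j}\sup_{x,y}E\{h_{ij}(x,y)-h(x,y)\}^2\le\tau^2,\qquad {\rm Card}\{(i,j):i=j\text{ or }\mathcal N_i\cap\mathcal N_j\ne\varnothing\}\le nd .
$$

The functions $h_{ij}$ and the parameters $\rho,\tau,d$ may vary with $n$. The choice $\tau=1$ is always admissible, while $\tau=0$ means that the link probabilities depend on the covariates alone. Degree-corrected block-models with bounded degree parameters are included with $d=1$, since a label can be written as a function of $(X_i,\zeta_i)$.

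### 2.2 Population projection directions

Let $\hat G=\operatorname{ave}_{i\ne j}s_{ij}\,\phi_{ij}\otimes\phi_{ij}$, and let $G_0$ be its population counterpart, either $E\hat G$ or its limit. Net-NDR targets the $r$ leading solutions of $G_0f=\lambda\Sigma f$, where $r<\dim\mathcal H$ is fixed.

**Assumption 2.** *For positive constants $M,\gamma,\beta,R$:*

1. *$|\langle g,G_0g'\rangle|\le M\|g\|_P\|g'\|_P$ for all $g,g'\in\mathcal H$.*
2. *There are $P$-orthonormal $f_1,\dots,f_r\in\mathcal H$ with $G_0f_k=\lambda_k\Sigma f_k$ and $\lambda_k-\lambda_{k+1}\ge\gamma$ for $k\le r$. Here $\lambda_{r+1}$ is the supremum of $\langle g,G_0g\rangle$ over all $g$ that have $\|g\|_P=1$ and are $P$-orthogonal to $f_1,\dots,f_r$.*
3. *$f_k=\Sigma^\beta u_k$ with $\|u_k\|_{\mathcal H}\le R$, for $k\le r$.*

Part 1 will be automatic under Definition 1. Part 2 identifies each $f_k$ up to sign. Accordingly, we use the losses

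$$
\ell_0(g,f)=\min_{\pm}\|g\pm f\|_P,\qquad \ell_1(g,f)=\min_\pm\|g\pm f\|_{\mathcal H}.
$$

The loss in (1.1) is $\ell_1$.

In place of parts 1 and 3, Assumptions 5 and 6 of WZZ require

$$
{\rm range}(G_0)\subseteq{\rm range}(\Sigma^2),\qquad \|\Sigma^{-1}G_0\|_{\rm HS}<\infty. \tag{2.1}
$$

These conditions concern the whole operator, and they have a strong consequence.

**Proposition 1.** *Suppose that Assumption 1 holds and $G_0=\Sigma A$ with $\|A\|_{\rm HS}<\infty$.*

*(a) Assumption 2(1) holds with $M=\|A\|_{\rm HS}$.*

*(b) Suppose also that $P$ is nonatomic, $\mathcal H+\mathbb R$ is dense in $L^2(P)$, and $G_0=E\{S(X_1,X_2)\phi_{12}\otimes\phi_{12}\}$ for a bounded symmetric $S$. Then $\int S(x,y)\,dP(y)=0$ for almost every $x$.*

For $s_{ij}=1-2w_{ij}$ and identically distributed dyads, part (b) says that $\Pr(w_{12}=1\mid X_1)=1/2$ almost surely. In particular, (2.1) fails in the Gaussian-kernel simulations of Section 5 of WZZ, where all link probabilities are below $1/2$.

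Assumption 2 has no such consequence. Adding a constant to $s_{ij}$ shifts all the $\lambda_k$ equally and leaves the $f_k$ unchanged.

### 2.3 Estimation of the projection directions

Let $\hat\mu=n^{-1}\sum_i\phi(X_i)$ and $\hat\Sigma=n^{-1}\sum_i\{\phi(X_i)-\hat\mu\}\otimes\{\phi(X_i)-\hat\mu\}$. We study two estimators.

The **ridge estimator** $\hat f_k$ is the one analyzed by WZZ. It is the $k$-th leading solution of $\hat Gf=\lambda\hat\Sigma_\epsilon f$, normalized by $\langle f,\hat\Sigma_\epsilon f\rangle=1$.

For the **truncated estimator**, let $\Pi$ be the projection onto the eigenspaces of $\hat\Sigma$ with eigenvalues at least $\epsilon$. Then $\check f_k$ is the $k$-th leading solution of

$$
\Pi\hat Gf=\lambda\hat\Sigma f,\qquad f\in{\rm range}(\Pi),\qquad\langle f,\hat\Sigma f\rangle=1 .
$$

It is set to zero if ${\rm rank}(\Pi)<k$.

The computation takes two eigendecompositions. Let $\bar K$ be the doubly centered kernel matrix, and let the columns of $O$ be its orthonormal eigenvectors with eigenvalues at least $n\epsilon$. Let $L_S$ be the Laplacian matrix of $(s_{ij})$, and let $c_k$ be the $k$-th leading unit eigenvector of $O^\top L_SO$. The coefficients of $\check f_k$ on the elements $\phi(X_i)-\hat\mu$ are $n^{1/2}\bar K^{+}Oc_k$.

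**Remark 1.** We have $\operatorname{ave}_{i\ne j}\phi_{ij}\otimes\phi_{ij}=2n\hat\Sigma/(n-1)$. Hence $\check f_k$ is the same for every transformation $s_{ij}=\alpha_0-\alpha_1w_{ij}$ with $\alpha_1>0$, and so is $f_k$.

### 2.4 Application to community detection

Following the two-step scheme of WZZ, we compute $(\check f_1(X_i),\dots,\check f_r(X_i))$ for each node and apply $K$-means with $N_c$ centers. In the theory, $N_c$ is the true number of communities and $K$-means returns a global minimizer.

## 3. Asymptotic analyses

### 3.1 A sharper rate for the ridge estimator

We begin with the setting of WZZ, in which Definition 1 is not imposed. The next assumption collects their Assumptions 2 and 3 and their conditional independence property.

**Assumption 3.** *The moments $E(s_{ij}^2\|\phi_{ij}\|_{\mathcal H}^4)$ are uniformly bounded. Given $\phi_{ij}$, the variable $s_{ij}$ is independent of $\{\phi_{kl}\}$. Any $\lfloor n/2\rfloor$ disjoint node pairs can be split into at most $m_{\rm net}$ groups, within each of which the $s_{ij}$ are independent given $\{\phi_{kl}\}$.*

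In this subsection $G_0=\lim_nE\hat G$ and $e_n=\|E\hat G-G_0\|_{\rm HS}$. Put

$$
V(\epsilon)=\max_{i\ne j}E\{(1+s_{ij}^2)\,\|\Sigma_\epsilon^{-1/2}\phi_{ij}\|_{\mathcal H}^2\,\|\phi_{ij}\|_{\mathcal H}^2\}.
$$

**Theorem 1.** *Suppose that Assumptions 1 and 3 and (2.1) hold, and that Assumption 2(2) holds with $\lambda_r>0$. For $k\le r$,*

$$
\ell_1(\hat f_k,f_k)=O_p\Big(\epsilon+\Big\{\frac{m_{\rm net}V(\epsilon)}{n\epsilon}\Big\}^{1/2}+\frac{e_n}{\epsilon}\Big), \tag{3.1}
$$

*provided that the expression in parentheses tends to zero.*

The requirement of simple positive leading eigenvalues is implicit in (1.1). Since $V(\epsilon)\le C/\epsilon$, the bound (3.1) replaces $\epsilon^{1/2}$ by $\epsilon$, removes the second term of (1.1), and replaces $m_{\rm net}$ by $m_{\rm net}^{1/2}$. For $e_n=0$ it gives the rate $(m_{\rm net}/n)^{1/4}$.

If $\mathcal K$ and the $s_{ij}$ are bounded, then $V(\epsilon)\le CN(\epsilon)$. When $\mu_j\le Cj^{-b}$ with $b>1$, the rate becomes $(m_{\rm net}/n)^{b/(3b+1)}$.

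### 3.2 Minimax rates under the generalized graphon model

We now drop (2.1) and work under Definition 1. Take $s_{ij}=\alpha-w_{ij}/\rho$ for a fixed $\alpha$, and $G_0=E\hat G$. By Remark 1, this scaling is immaterial for the truncated estimator. Assumption 2(1) holds with $M=2(|\alpha|+1)$.

**Assumption 4.** *$\sup_x\mathcal K(x,x)\le\kappa^2$, and $\mathcal H+\mathbb R$ is dense in $L^2(P)$.*

Fix $\mathcal K,P,r,\beta,\gamma$ and $R$. Let $\mathcal P_n(\rho,\tau,d)$ be the class of all models in Definition 1 that satisfy Assumptions 1 and 2. Define

$$
\nu_n=\frac{\tau^2}{n}+\frac1{n^2\rho},\qquad \chi_n=\frac{1+\tau^2d}{n},\qquad v_n^2=\nu_nN(\epsilon)+\chi_n .
$$

**Theorem 2.** *Suppose that Assumption 4 holds and*
$$\epsilon+v_n^2/\epsilon+(\log n)/(n\epsilon)\to0.$$
*Then, for $k\le r$ and $a\in\{0,1\}$, uniformly over $\mathcal P_n(\rho,\tau,d)$,*

$$
\ell_a(\check f_k,f_k)=O_p\{\epsilon^{-a/2}(\epsilon^{\beta+1/2}+v_n)\}.
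$$

*If $\lambda_r\ge\gamma$, the same holds for $\hat f_k$ with $\beta$ replaced by $\min(\beta,1/2)$.*

The condition $\lambda_r\ge\gamma$ is automatic when $\alpha\ge1+\gamma/2$.

The four terms of $v_n^2$ come from node effects, edge noise, sampling of the covariates, and shared latent variables. Only the first two are multiplied by the effective dimension. The next theorem shows that all four are unavoidable.

**Assumption 5.** *$P$ is nonatomic, and $\mu_j\asymp j^{-b}$ for some $b>1$.*

**Theorem 3** (Minimax rate). *Suppose that Assumptions 4 and 5 hold. Let $\beta>0$, $k\le r$ and $a\in\{0,1\}$, and let $\epsilon_*$ be given by (1.2).*

*(a) If $\epsilon_*\to0$ and $\epsilon\asymp\epsilon_*$, then, uniformly over $\mathcal P_n(\rho,\tau,d)$,*

$$
\ell_a(\check f_k,f_k)=O_p\big(\epsilon_*^{\beta+(1-a)/2}\big).
$$

*The same holds for $\hat f_k$ if $\beta\le1/2$ and $\lambda_r\ge\gamma$.*

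*(b) When $a=1$, assume also that $\sup_j\|\bar\psi_j\|_\infty<\infty$. There are $R_0,\gamma_0,c>0$, depending only on $(\mathcal K,P,r,\beta)$, with the following property. For $R\ge R_0$, $\gamma\le\gamma_0$, and all $n\ge2$, $\rho\in(0,1]$, $\tau\in[0,1]$ and $d\in[1,n]$,*

$$
\inf_{\tilde f}\ \sup_{\mathcal P_n(\rho,\tau,d)}\Pr\Big\{\ell_a(\tilde f,f_k)\ge c\min(\epsilon_*,1)^{\beta+(1-a)/2}\Big\}\ge\frac18 .
$$

*The infimum is over all estimators, including those that know $P,\rho,\tau,d$ and the sets $\mathcal N_i$.*

All conditions on $(\mathcal K,P)$ hold, for example, for the periodic Sobolev kernel $\sum_{l\ge1}l^{-b}\cos\{2\pi l(x-y)\}$ with $P$ uniform on $[0,1]$.

Write $\vartheta=(2\beta+1)b$. The squared minimax rate for $\ell_0$ is then $\nu_n^{\vartheta/(\vartheta+1)}+\chi_n$. Comparing its terms gives the following thresholds.

**Corollary 1.** *Under the conditions of Theorem 3(b):*

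1. *Uniformly consistent estimation is possible if and only if $n^2\rho\to\infty$ and $\tau^2d/n\to0$.*
2. *If $\tau\asymp1$, the minimax rate for $\ell_0$ is $n^{-\vartheta/(2\vartheta+2)}$ if and only if $n\rho\gtrsim1$ and $d\lesssim n^{1/(\vartheta+1)}$.*
3. *If $\tau=0$, the minimax rate for $\ell_0$ is $n^{-1/2}$ if and only if $n\rho\gtrsim n^{1/\vartheta}$.*

Thus consistency is possible even when the average degree tends to zero. With node effects of constant size, a network of bounded average degree and polynomially growing dependence gives the same $L^2$ rate as a dense network with $d=1$. Without node effects, the infinite-dimensional target can be estimated at the parametric rate.

### 3.3 Consistency of community detection

Convergence in $\mathcal H$ implies uniform convergence, so separation of the population embedding passes to the estimated one.

**Corollary 2.** *Consider models in $\mathcal P_n(\rho,\tau,d)$ under Assumption 4, with $\boldsymbol f=(f_1,\dots,f_r)$ not depending on $n$. Let the labels $C_i$ be i.i.d. with fixed probabilities $\pi_t\ge\pi_{\min}>0$. Suppose that, for fixed $m_1,\dots,m_{N_c}\in\mathbb R^r$ and $r_0\geq0$,*

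$$
\|\boldsymbol f(X_i)-m_{C_i}\|\le r_0\ \text{ a.s.},\qquad \min_{t\ne t'}\|m_t-m_{t'}\|>(4+2\pi_{\min}^{-1/2})\,r_0 .
$$

*If $n^2\rho\to\infty$, $\tau^2d/n\to0$ and $\epsilon=(\nu_n+\chi_n)^{1/3}$, then the procedure of Section 2.4 recovers all labels, up to a permutation, with probability tending to one.*

## 4. Connection with other methods

**Relation to GSIR and kernel regression.** For $\tau\asymp1$, $d=1$ and $n\rho\gtrsim1$, the $\ell_1$ rate is $n^{-\beta b/(\vartheta+1)}$. This is the minimax RKHS-norm rate for regression with $n$ observed responses (Blanchard and Mücke, 2018). Choi, Tang and Li (2026, Theorem 3.7) obtain this exponent as an upper bound for GSIR when $(b-1)/(2b)<\beta\le1$, and smaller exponents otherwise. For Net-NDR, Theorem 3 gives it for every $\beta>0$, so it approaches $1/2$ as $\beta$ grows.

**Relation to spectral clustering.** If $\bar K$ has rank $n-1$ and $\epsilon$ is small enough, the truncated estimator returns the eigenvectors of the unnormalized graph Laplacian. When $n\rho\to0$, most nodes are isolated and the null space of that Laplacian has dimension $n-o_p(n)$. Truncation allows the covariates to carry information to these nodes.

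**Scope of the results.** The optimal $\epsilon$ depends on the parameters of the class, and we do not treat its adaptive choice. We also make no claim that Theorem 1 is sharp in $m_{\rm net}$, or that the ridge estimator is minimax for $\beta>1/2$.

## Supplementary Materials

### S1. Proof of Proposition 1

Let $(A_{jl})$ be the matrix of $A$ in the orthonormal basis $\{\mu_j^{1/2}\psi_j\}$ of $\mathcal H$. Then
$$L_{jl}:=\langle\psi_j,G_0\psi_l\rangle=(\mu_j/\mu_l)^{1/2}A_{jl}.$$
By symmetry, $L_{jl}^2=L_{jl}L_{lj}=A_{jl}A_{lj}$, so $\sum_{j,l}L_{jl}^2\le\|A\|_{\rm HS}^2$. The Cauchy–Schwarz inequality gives (a).

In (b), the functions $1,\bar\psi_1,\bar\psi_2,\dots$ form an orthonormal basis of $L^2(P)$. The bounded self-adjoint operator

$$
(\mathcal Lg)(x)=2g(x)\int S(x,y)\,dP(y)-2\int S(x,y)g(y)\,dP(y)
$$

annihilates constants and has matrix $(L_{jl})$ on their complement. It is therefore compact. Its second term is also compact, so multiplication by $\int S(\cdot,y)\,dP(y)$ is compact. On a nonatomic space, a compact multiplication operator is zero. ∎

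### S2. A deterministic perturbation bound

We use the classical residual approach to eigenvector perturbation (Parlett, 1998, Chapter 11), in the norm
$$\|g\|_\epsilon^2=\langle g,\Sigma_\epsilon g\rangle=\|g\|_P^2+\epsilon\|g\|_{\mathcal H}^2.$$
Define

$$
\begin{aligned}
\delta&=\|\Sigma_\epsilon^{-1/2}(\hat G-G_0)\Sigma_\epsilon^{-1/2}\|+\|\Sigma_\epsilon^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\epsilon^{-1/2}\|,\\
v&=\max_{k\le r}\|\Sigma_\epsilon^{-1/2}(\hat G-\lambda_k\hat\Sigma)f_k\|_{\mathcal H}+\|\hat\Sigma-\Sigma\| .
\end{aligned}
$$

In the next lemma, $\delta$ only has to be small. The rate is determined by $v$.

**Lemma S1.** *Under Assumption 2 there are $c,C$, depending only on $M,\gamma,\beta,R$ and $\|\Sigma\|$, such that $\epsilon+\delta+v\le c$ implies*

$$
\min_\pm\|\check f_k\pm f_k\|_\epsilon\le C(\epsilon^{\beta+1/2}+v).
$$

*If also $\lambda_r\ge\gamma$, and $\hat\lambda_k$ is the eigenvalue belonging to $\hat f_k$, then*

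$$
|\hat\lambda_k-\lambda_k|+\min_\pm\|\hat f_k\pm f_k\|_\epsilon\le C(\epsilon^{\min(\beta+1/2,1)}+v).
$$

*Proof.* We treat both estimators together, using the following notation.

| Estimator | Space $\mathcal V$ | Inner product $B(g,g')$ | Trial vector $p_k$ | $\eta$ |
|---|---|---|---|---|
| Truncated | ${\rm range}(\Pi)$ | $\langle g,\hat\Sigma g'\rangle$ | $\Pi f_k$ | $\epsilon^{\beta+1/2}+v$ |
| Ridge | $\mathcal H$ | $\langle g,\hat\Sigma_\epsilon g'\rangle$ | $f_k$ | $\epsilon^{\min(\beta+1/2,1)}+v$ |

For $\delta\le1/2$ we have $\frac12\Sigma_\epsilon\preceq\hat\Sigma_\epsilon\preceq\frac32\Sigma_\epsilon$. Also $\hat\Sigma\succeq\frac12\hat\Sigma_\epsilon$ on ${\rm range}(\Pi)$. In both cases, therefore,

$$
\tfrac14\|g\|_\epsilon^2\le B(g,g)\le\tfrac32\|g\|_\epsilon^2,\qquad g\in\mathcal V. \tag{S.1}
$$

Define the finite-rank self-adjoint operator $\mathcal T$ on $(\mathcal V,B)$ by $B(\mathcal Tg,g')=\langle\hat Gg,g'\rangle$. The estimators are its leading unit eigenvectors.

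*Step 1: truncation error.* Let $Q=I-\Pi$ and $q_\beta=\|Q\Sigma^\beta\|$. For every $g$,

$$
\|Qg\|_\epsilon^2\le2\langle Qg,\hat\Sigma_\epsilon Qg\rangle\le4\epsilon\|Qg\|_{\mathcal H}^2. \tag{S.2}
$$

Thus $q_{1/2}\le2\epsilon^{1/2}$. Also $q_1\le\epsilon+v$.

For a unit vector $g$, $t>0$ and $0<\theta\le1$, Jensen's inequality gives $\|\Sigma^{\theta t}g\|_{\mathcal H}\le\|\Sigma^tg\|_{\mathcal H}^\theta$. Hence $q_\beta\le(4\epsilon)^\beta$ for $\beta\le1/2$. For $1/2<\beta\le1$ it gives
$$\epsilon^{1/2}q_\beta\le(\epsilon+v)^{\beta+1/2}\le C(\epsilon^{\beta+1/2}+v).$$
For $\beta>1$, replace the first factor $\Sigma$ in $Q\Sigma\Sigma^{\beta-1}$ by $\hat\Sigma$, which commutes with $Q$. This gives $q_\beta\le\epsilon q_{\beta-1}+v\|\Sigma\|^{\beta-1}$.

By induction, $\epsilon^{1/2}q_\beta\le C(\epsilon^{\beta+1/2}+v)$ for all $\beta>0$. By (S.2) and Assumption 2(3),

$$
\|p_k-f_k\|_\epsilon\le C\eta. \tag{S.3}
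$$

In the ridge case (S.3) is trivial.

*Step 2: residual and normalization.* We claim that

$$
\|(\mathcal T-\lambda_k)p_k\|_B\le C\eta,\qquad|B(p_k,p_k)-1|\le C\eta. \tag{S.4}
$$

In the truncated case, for $g\in\mathcal V$,

$$
B((\mathcal T-\lambda_k)p_k,g)=\langle(\hat G-\lambda_k\hat\Sigma)f_k,g\rangle-\langle(\hat G-\lambda_k\hat\Sigma)Qf_k,g\rangle .
$$

The first term is at most $v\|g\|_\epsilon$ in absolute value. The second is at most $C\|Qf_k\|_\epsilon\|g\|_\epsilon$, by Assumption 2(1) and $\delta\le1/2$.

In the ridge case, the second term is replaced by $\lambda_k\epsilon\langle f_k,g\rangle$. Its absolute value is at most
$$MR\,\epsilon\|\Sigma_\epsilon^{-1/2}\Sigma^\beta\|\,\|g\|_\epsilon\le C\epsilon^{\min(\beta+1/2,1)}\|g\|_\epsilon.$$
With (S.1), this proves the first claim.

For the second claim, $|\langle f_k,\hat\Sigma f_k\rangle-1|\le Cv$. The difference $B(p_k,p_k)-\langle f_k,\hat\Sigma f_k\rangle$ equals $-\langle Qf_k,\hat\Sigma Qf_k\rangle$ or $\epsilon\|f_k\|_{\mathcal H}^2$, respectively. Each is $O(\eta)$.

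*Step 3: the remaining spectrum.* If $g\in\mathcal V$ is $P$-orthogonal to $f_1,\dots,f_r$, then

$$
\langle g,\hat Gg\rangle\le(\lambda_r-\gamma)\langle g,\hat\Sigma g\rangle+C\delta\|g\|_\epsilon^2\le(\lambda_r-\gamma+C\delta)B(g,g).
$$

In the ridge case, the last inequality uses $\lambda_r\ge\gamma$. These $g$ form a subspace of codimension at most $r$. By the min–max principle, for small $c$ the operator $\mathcal T$ has at most $r$ eigenvalues above $\lambda_r-\gamma/2$, counted with multiplicity.

By (S.4), $\mathcal T$ has an eigenvalue within $C\eta<\gamma/4$ of each of $\lambda_1,\dots,\lambda_r$. These are distinct, so they are its $r$ leading eigenvalues, in order, and they are simple. Every eigenvalue other than the $k$-th is at distance at least $\gamma/2$ from $\lambda_k$.

Consequently, the component of $p_k$ that is $B$-orthogonal to the $k$-th eigenvector has $B$-norm at most $C\eta$. By (S.4), the coefficient on that eigenvector has absolute value $1+O(\eta)$. Now apply (S.1) and (S.3). ∎

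We shall use the notation $\tilde\Sigma=\frac12\operatorname{ave}_{i\neq j}\phi_{ij}\otimes\phi_{ij}$. It satisfies

$$
E\tilde\Sigma=\Sigma,\qquad\hat\Sigma=(1-1/n)\tilde\Sigma. \tag{S.5}
$$

We shall also use the representation of Hoeffding (1963). An average over all pairs is the average, over permutations of the nodes, of averages over $n'=\lfloor n/2\rfloor$ disjoint pairs.

### S3. Proof of Theorem 1

By (2.1) and the closed graph theorem, $G_0=\Sigma^2Z$ for a bounded $Z$. Put $A=\Sigma Z$. Proposition 1(a) gives Assumption 2(1). Since $Af_k=\lambda_kf_k$, Assumption 2(3) holds with $\beta=1$. We may decrease $\gamma$ so that $\lambda_r\ge\gamma$.

*Step 1: sampling error.* Let $Y_{ij}=s_{ij}\Sigma_\epsilon^{-1/2}(\phi_{ij}\otimes\phi_{ij})$, so that $E\|Y_{ij}\|_{\rm HS}^2\le V(\epsilon)$. Fix $n'$ disjoint pairs and split them as in Assumption 3, into groups of sizes $n_1,n_2,\dots$.

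Within a group, the $Y_{ij}$ are conditionally independent. Their conditional means are functions of the respective $\phi_{ij}$, which are independent. Hence the centered $Y_{ij}$ in a group are orthogonal in mean square. By Minkowski's inequality, the centered average over the $n'$ pairs has root mean square at most

$$
\frac1{n'}\sum_l\{n_lV(\epsilon)\}^{1/2}\le\{m_{\rm net}V(\epsilon)/n'\}^{1/2}.
$$

Hoeffding's representation transfers this bound to the average over all pairs. The same argument applies to $\tilde\Sigma$. Since $V(\epsilon)$ is bounded below for $\epsilon\le1$, (S.5) gives

$$
\omega:=\|\Sigma_\epsilon^{-1/2}(\hat G-G_0)\|+\|\Sigma_\epsilon^{-1/2}(\hat\Sigma-\Sigma)\|=O_p\big[\{m_{\rm net}V(\epsilon)/n\}^{1/2}+e_n\epsilon^{-1/2}\big].
$$

Now $\delta\le\omega\epsilon^{-1/2}=o_p(1)$ and $v\le C\omega$. Choose the sign of $\hat f_k$ as in Lemma S1 and put $g=\hat f_k-f_k$. With probability tending to one,

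$$
|\hat\lambda_k-\lambda_k|+\|g\|_P\le C(\epsilon+\omega),\qquad\|\hat f_k\|_{\mathcal H}\le C,\qquad \hat\lambda_k\ge\lambda_r/2. \tag{S.6}
$$

*Step 2: passing to the $\mathcal H$-norm.* The eigenvalue equation can be written as

$$
\hat\lambda_k\hat f_k=\Sigma_\epsilon^{-1}G_0\hat f_k+\Sigma_\epsilon^{-1}\{\hat G-G_0-\hat\lambda_k(\hat\Sigma-\Sigma)\}\hat f_k .
$$

Moreover, $\Sigma_\epsilon^{-1}G_0=A-\epsilon\Sigma_\epsilon^{-1}\Sigma Z$. Using $Af_k=\lambda_kf_k$ and (S.6), we obtain

$$
\|g\|_{\mathcal H}\le C\|Ag\|_{\mathcal H}+C(\epsilon+\omega\epsilon^{-1/2}).
$$

Finally,
$$\|Ag\|_{\mathcal H}^2=\langle Zg,G_0g\rangle\le M\|Zg\|_P\|g\|_P\le C\|g\|_{\mathcal H}\|g\|_P.$$
Young's inequality and (S.6) give $\|g\|_{\mathcal H}\le C(\epsilon+\omega\epsilon^{-1/2})$, which is (3.1). ∎

### S4. Proof of Theorem 2

By Lemma S1, it suffices to show that $v=O_p(v_n)$ and $\delta=o_p(1)$. All moment bounds below are uniform over the class.

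Put $z(x)=\Sigma_\epsilon^{-1/2}\{\phi(x)-E\phi(X_1)\}$. Then

$$
E\|z(X_1)\|_{\mathcal H}^2=N(\epsilon),\qquad E\|\Sigma_\epsilon^{-1/2}(\phi_{12}\otimes\phi_{12})\|_{\rm HS}^2\le8\kappa^2N(\epsilon). \tag{S.7}
$$

For a unit vector $u$, we have $E\langle u,z(X_1)\rangle^2\le1$. Hence

$$
\Big\|\int gz\,dP\Big\|_{\mathcal H}\le\|g\|_{L^2(P)},\qquad g\in L^2(P). \tag{S.8}
$$

Each ordered pair of nodes meets at most $4(n-1)$ ordered pairs. For fixed Hilbert-valued functions $\Psi_{ij}$, evaluated at $(X_i,X_j)$, it follows that

$$
E\big\|\operatorname{ave}_{i\ne j}(\Psi_{ij}-E\Psi_{ij})\big\|^2\le\frac4n\operatorname{ave}_{i\ne j}E\|\Psi_{ij}\|^2. \tag{S.9}
$$

In particular, $\|\hat\Sigma-\Sigma\|=O_p(n^{-1/2})$.

Let $S=\alpha-h$ and $D_{ij}=h_{ij}-h$. Write $\hat G=G_S-E_1-E_2$. The three operators are the averages of $\phi_{ij}\otimes\phi_{ij}$ with respective weights
$$S(X_i,X_j),\qquad w_{ij}/\rho-h_{ij}(X_i,X_j),\qquad D_{ij}(X_i,X_j).$$
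Note that $EG_S=G_0$.

*Step 1: edge noise.* Given the covariates and latent variables, the weights in $E_1$ are independent for $i<j$. They are centered and have variances at most $1/\rho$. By (S.7),

$$
E\|\Sigma_\epsilon^{-1/2}E_1\|^2\le CN(\epsilon)/(n^2\rho).
$$

*Step 2: latent effects.* Let $\bar E_2$ be the conditional mean of $E_2$ given the latent variables. These variables are independent of the covariates. We may therefore apply (S.9) conditionally on them, and then use $ED_{ij}(x,y)^2\le\tau^2$. This yields

$$
E\|\Sigma_\epsilon^{-1/2}(E_2-\bar E_2)\|^2\le C\tau^2N(\epsilon)/n .
$$

Put $\bar D=\operatorname{ave}_{i\ne j}D_{ij}$. For unit vectors $u,u'$,

$$
\begin{aligned}
|\langle u,\Sigma_\epsilon^{-1/2}\bar E_2u'\rangle|&=\Big|\iint\bar D(x,y)\,\langle u,z(x)-z(y)\rangle\,\{u'(x)-u'(y)\}\,dP(x)\,dP(y)\Big|\\
&\le2^{3/2}\kappa\,\|\bar D\|_{L^2(P\times P)} .
\end{aligned}
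$$

By the definition of $h$, $E\bar D(x,y)=0$. The variables $D_{ij}(x,y)$ and $D_{kl}(x,y)$ are independent unless a node of one pair equals, or shares a latent variable with, a node of the other. There are at most $4nd(n-1)^2$ such ordered quadruples. Each covariance is at most $\tau^2$. Thus $E\bar D(x,y)^2\le4\tau^2d/n$.

Together with Step 1, this proves

$$
E\|\Sigma_\epsilon^{-1/2}(E_1+E_2)\|^2\le Cv_n^2. \tag{S.10}
$$

*Step 3: cancellation in the residual.* Fix $k$ and put
$$q(x,y)=\{S(x,y)-\lambda_k/2\}\{f_k(x)-f_k(y)\}.$$
This function is antisymmetric and bounded by a constant. Hence

$$
\Sigma_\epsilon^{-1/2}(G_S-\lambda_k\tilde\Sigma)f_k=2\operatorname{ave}_{i\ne j}q(X_i,X_j)z(X_i).
$$

The function $q_1(x)=\int q(x,y)\,dP(y)$ has mean zero. The equation $G_0f_k=\lambda_k\Sigma f_k$ says that $q_1$ is orthogonal in $L^2(P)$ to $\mathcal H$. By Assumption 4, $q_1=0$ almost everywhere.

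Let $m(y)=\int q(x,y)z(x)\,dP(x)$. Then $Em(X_1)=0$, and $\|m(y)\|_{\mathcal H}\le C$ by (S.8). The kernel $\Psi(x,y)=q(x,y)z(x)-m(y)$ integrates to zero in each argument, and $E\|\Psi(X_1,X_2)\|_{\mathcal H}^2\le CN(\epsilon)$. Its values at distinct unordered pairs are therefore orthogonal in mean square. It follows that

$$
E\|\Sigma_\epsilon^{-1/2}(G_S-\lambda_k\tilde\Sigma)f_k\|_{\mathcal H}^2\le C\{n^{-1}+N(\epsilon)n^{-2}\}\le Cv_n^2 .
$$

Replacing $\tilde\Sigma$ by $\hat\Sigma$ changes this vector by at most $C/(n\epsilon^{1/2})\le Cn^{-1/2}$ in norm. With (S.10), we conclude that $v=O_p(v_n)$.

*Step 4: the relative error.* By (S.10), $E_1+E_2$ contributes $O_p(v_n\epsilon^{-1/2})=o_p(1)$ to $\delta$. For the remaining terms we follow the argument of Rudelson (1999).

For $i\le n'$, let $y_i=z(X_{2i-1})-z(X_{2i})$ and $S_i=S(X_{2i-1},X_{2i})$. Then $\|y_i\|_{\mathcal H}^2\le4\kappa^2/\epsilon$ and $\|E(y_i\otimes y_i)\|\le2$. By Hoeffding's representation,

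$$
E\|\Sigma_\epsilon^{-1/2}(G_S-G_0)\Sigma_\epsilon^{-1/2}\|\le\Gamma(S):=E\Big\|\frac1{n'}\sum_{i\le n'}\{S_i\,y_i\otimes y_i-E(S_i\,y_i\otimes y_i)\}\Big\| .
$$

For symmetric $p\times p$ matrices $A_i$ and independent fair signs $\sigma_i$, Theorem 4.1.1 of Tropp (2015) gives
$$E\Big\|\sum_i\sigma_iA_i\Big\|\le\{2\log(2p)\}^{1/2}\Big\|\sum_iA_i^2\Big\|^{1/2}.$$
Symmetrize, and apply this inequality conditionally on the covariates, in the span of the $y_i$. That span has dimension at most $n'$. With Jensen's inequality we get

$$
\Gamma(S)\le C\|S\|_\infty\Big(\frac{\log n}{n\epsilon}\Big)^{1/2}\{2+\Gamma(1)\}^{1/2}.
$$

Taking $S\equiv1$ shows that $\Gamma(1)\to0$, and hence $\Gamma(S)\to0$. The case $S\equiv1/2$ and (S.5) handle $\hat\Sigma$. Thus $\delta=o_p(1)$. ∎

### S5. Proof of Theorem 3

**Part (a).** Assumption 5 gives $N(\epsilon)\le C\epsilon^{-1/b}$. By (1.2), $\nu_n\le\epsilon_*^{2\beta+1+1/b}$ and $\chi_n\le\epsilon_*^{2\beta+1}$, so $v_n^2\le C\epsilon^{2\beta+1}$. Also $n\epsilon\ge cn^{2\beta/(2\beta+1)}$. Theorem 2 now applies.

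**Part (b).** Put $\varkappa=\beta+(1-a)/2$. We construct four families of models. Families I and II give the lower bound $c\,\nu^{b\varkappa/(\vartheta+1)}$, with $\nu=\min\{1,(n^2\rho)^{-1}\}$ and $\nu=\tau^2/n$, respectively. Families III and IV give $c\,\chi^{\varkappa/(2\beta+1)}$, with $\chi=\tau^2d/n$ and $\chi=1/n$, respectively. The largest of the four bounds proves the theorem. When $\tau=0$, families II and III are omitted.

We write $\mathsf H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. It is subadditive over products and does not increase under a common randomization. The total variation distance is at most $\mathsf H$.

All latent variables will have the density $p(u)=\cos^2(\pi u/2)$ on $[-1,1]$. The function $\sqrt p$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Therefore

$$
\mathsf H^2\{p,p(\cdot-t)\}\le\pi^2t^2/4. \tag{S.11}
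$$

*A common construction.* For $g=\sum_jc_j\psi_j$, let $|g|_a^2=\sum_jc_j^2\mu_j^{-a}$. This is the squared norm underlying $\ell_a$. Every target will have the form $f=F/\|F\|_P$, where

$$
F=\psi_k+\Delta,\qquad\Delta\in{\rm span}\{\psi_j:j>r\},\qquad\|\Delta\|_P\le1,\qquad\|\Sigma^{-\beta}\Delta\|_{\mathcal H}\le C. \tag{S.12}
$$

In particular, $\|\bar F\|_\infty\le2\kappa\|F\|_{\mathcal H}\le C$.

Consider two such targets $f,f'$. Their coefficients on $\psi_k$ lie in $[2^{-1/2},1]$, so $|f+f'|_a\ge c$, while $|f-f'|_a\le C$. These two coefficients differ by at most $C|f-f'|_a$, and $F,F'$ are obtained on dividing by them. Hence $|\Delta-\Delta'|_a\le C|f-f'|_a$, and

$$
\ell_a(f,f')\ge c\,|\Delta-\Delta'|_a. \tag{S.13}
$$

Write $g^{\otimes2}(x,y)=g(x)g(y)$, and identify kernels with integral operators on $L^2(P)$. Fix numbers
$$\omega_1>\dots>\omega_{k-1}>2,\qquad 1>\omega_{k+1}>\dots>\omega_r>2/3,$$
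and set

$$
h_{ij}=\frac12+c_0\Big(\sum_{l\le r,\ l\ne k}\omega_l\bar\psi_l^{\otimes2}+T_{ij}\Big).
$$

In each family, the kernels $T_{ij}$ will have a common mean $T$ and the following properties:

- $|T_{ij}|\le C$ and $|T_{ij}-T|\le C\tau$.
- $T$ annihilates the constants and the $\bar\psi_l$ with $l\le r$, $l\neq k$.
- $\bar F$ is an eigenfunction of $T$ with eigenvalue in $[1,2]$, and $T\preceq\frac23I$ on the orthogonal complement of $\bar F$.

For a small constant $c_0$, we then have $h_{ij}\in[1/4,3/4]$ and heterogeneity at most $\tau$. Moreover,

$$
\langle g,G_0g\rangle=(2\alpha-1)\|g\|_P^2+2c_0\Big\langle\bar g,\Big(\sum_{l\le r,\ l\ne k}\omega_l\bar\psi_l^{\otimes2}+T\Big)\bar g\Big\rangle_{L^2(P)} .
$$

Thus Assumption 2 holds for suitable constants $\gamma_0,R_0$, with $f_k=F/\|F\|_P$ and $f_l=\psi_l$ for $l\neq k$. Below, $c_1\in(0,1/2]$ is a sufficiently small constant.

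*Families I and II: edge noise and node effects.* Let $J=\lceil\nu^{-1/(\vartheta+1)}\rceil$ and $t=c_1\nu^{1/2}$. For $\theta\in\{-1,1\}^J$, put
$$F_\theta=\psi_k+t\sum_{j=1}^J\theta_j\psi_{r+J+j}.$$
Since $t^2J^{1+\vartheta}\le Cc_1^2$, condition (S.12) holds.

In family I, take $T_{ij}=\bar F_\theta^{\otimes2}$. For $u,u'\in[1/4,3/4]$, the Bernoulli laws with means $\rho u$ and $\rho u'$ satisfy $\mathsf H^2\le16\rho(u-u')^2$. Suppose that $\theta,\theta'$ differ in one coordinate. Conditioning on the covariates shows that the laws of the data satisfy
$$\mathsf H^2\le Cn^2\rho\,\|\bar F_\theta^{\otimes2}-\bar F_{\theta'}^{\otimes2}\|_{L^2(P\times P)}^2\le Cn^2\rho t^2\le Cc_1^2.$$

In family II, take
$$T_{ij}(x,y)=\{\bar F_\theta(x)+\tau\zeta_i\}\{\bar F_\theta(y)+\tau\zeta_j\}.$$
The network is generated from the pairs $(X_i,\bar F_\theta(X_i)+\tau\zeta_i)$ by a rule that does not involve $\theta$. By (S.11), neighboring $\theta,\theta'$ give $\mathsf H^2\le Cnt^2/\tau^2\le Cc_1^2$.

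In both families $T=\bar F_\theta^{\otimes2}$, and the sets $\mathcal N_i$ are empty. For small $c_1$, neighboring laws are within total variation distance $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that any estimator of $\theta$ has expected Hamming error at least $J/4$ for some $\theta$. For that $\theta$, the error is at least $J/8$ with probability at least $1/8$.

Apply this to the index of the target nearest to $\tilde f$ in the pseudometric $\ell_a$. By the triangle inequality and (S.13), with probability at least $1/8$,

$$
\ell_a(\tilde f,f_k)^2\ge ct^2J^{1+ab}\ge c\,\nu^{2b\varkappa/(\vartheta+1)} .
$$

*The direction used in families III and IV.* Let $t=c_1\chi^{1/2}$. If $a=0$, put $g=\psi_{r+1}$. If $a=1$, put $g=\psi_J$ with $J=r+\lceil t^{-2/\vartheta}\rceil$, so that $\mu_J\asymp t^{2/(2\beta+1)}$. In both cases,

$$
\|\bar g\|_\infty\le C,\qquad\|\Sigma^{-\beta}(tg)\|_{\mathcal H}\le C,\qquad|tg|_a\ge c\,\chi^{\varkappa/(2\beta+1)}. \tag{S.14}
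$$

This is the only place where uniform boundedness of the eigenfunctions is used.

*Family III: shared latent variables.* Partition the nodes into at most $3n/d$ blocks, each of size at most $d$. Let $l(i)$ be the block of node $i$, and take $\mathcal N_i=\{l(i)\}$. Under the two hypotheses $\pm$, put $Y_l=\pm t+\tau\xi_l$ and $\Phi_i=\bar\psi_k+Y_{l(i)}\bar g$. Set

$$
T_{ij}(x,y)=\Phi_i(x)\Phi_j(y)-\tau^2{\rm var}(\xi_1)\,\mathbb I\{l(i)=l(j)\}\,\bar g(x)\bar g(y).
$$

Then $T=\bar F_\pm^{\otimes2}$ with $F_\pm=\psi_k\pm tg$. The law of the data depends on the hypothesis only through the $Y_l$. By (S.11),
$$\mathsf H^2\le C(n/d)t^2/\tau^2=Cc_1^2\le1/4.$$
Every test therefore errs with probability at least $1/4$ under one of the hypotheses. Choosing the hypothesis whose target is nearer to $\tilde f$, and using (S.13) and (S.14), gives the required bound.

*Family IV: sampling of the covariates.* This family has no latent variables. We encode an integral of a rough function in the target, and hide that integral with random signs, as in the quadrature lower bounds of Bakhvalov (1959).

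Lyapunov's theorem states that a nonatomic finite-dimensional vector measure has convex range. For any $L$, it provides a partition $B_1,\dots,B_L$ of the covariate space such that

$$
\int_{B_l}\bar\psi_k\varphi\,dP=\frac1L\int\bar\psi_k\varphi\,dP\qquad\text{for all }l\text{ and }\varphi\in\{1,\bar\psi_1,\dots,\bar\psi_r,\bar g\}.
$$

For $\sigma\in\{-1,1\}^L$ with average $\bar\sigma$, let $u=\bar\psi_k\sum_l\sigma_l\mathbb I_{B_l}$. This function is bounded by a constant. In $L^2(P)$ it has norm one and inner product $\bar\sigma$ with $\bar\psi_k$. It is orthogonal to $1$, to $\bar g$, and to the other $\bar\psi_l$ with $l\le r$. Set

$$
T_{ij}=T=\bar\psi_k^{\otimes2}+\bar g^{\otimes2}-(\bar g-u)^{\otimes2},\qquad F=\psi_k+\bar\sigma g .
$$

The function $\bar F$ lies in the span of $\bar\psi_k$ and $\bar g$, and is orthogonal to $\bar g-u$. Hence $T\bar F=\bar F$.

On the orthogonal complement of $\bar F$, we have $T=g_1^{\otimes2}-(\bar g-u)^{\otimes2}$, where $g_1=(\bar g-\bar\sigma\bar\psi_k)/(1+\bar\sigma^2)^{1/2}$. The functions $g_1$ and $\bar g-u$ have squared norms $1$ and $2$, and squared inner product $1+\bar\sigma^2$. The nonzero eigenvalues on this complement therefore solve
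$$x^2+x-(1-\bar\sigma^2)=0.$$
They are at most $(\sqrt5-1)/2<2/3$. By (S.14), the model belongs to the class whenever $|\bar\sigma|\le3t/2$.

Consider the two priors under which the $\sigma_l$ are i.i.d. with mean $t$ or $-t$. Given the covariates, the network depends on at most $n$ of the signs. The two mixture laws of the data thus satisfy $\mathsf H^2\le2nt^2=2c_1^2\le1/4$. Any test between them has error probabilities summing to at least $1/2$.

Take $L\ge64/t^2$. By Chebyshev's inequality, each prior gives probability at least $15/16$ to its own event $|\bar\sigma\mp t|\le t/2$. On these two events the models belong to the class. By (S.13), the two sets of targets are at $\ell_a$-distance at least $c|tg|_a$.

Let $p_*$ be the supremum over the class of the probability that $\ell_a(\tilde f,f_k)\ge c|tg|_a/2$. The test that selects the set of targets nearer to $\tilde f$ has error sum at most $2(p_*+1/16)$. Hence $p_*\ge3/16$, and (S.14) completes the proof. ∎

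### S6. Proof of Corollary 2

Since $N(\epsilon)\le\kappa^2/\epsilon$ and $\epsilon\ge n^{-1/3}$, the conditions of Theorem 2 hold. Signs do not affect $K$-means. After choosing them suitably,
$$\sup_x|\check f_k(x)-f_k(x)|\le\kappa\,\ell_1(\check f_k,f_k)=o_p(1).$$

Choose $r_1>r_0$ and $\pi'<\pi_{\min}$ so that the separation of the $m_t$ exceeds $2r_1(2+\pi'^{-1/2})$. With probability tending to one, every embedded node is within $r_1$ of its $m_t$, and every community has at least $\pi'n$ nodes.

On this event the optimal $K$-means cost is at most $nr_1^2$. Each community therefore contains a node within $r_1\pi'^{-1/2}$ of a fitted center. That center is within $r_1(1+\pi'^{-1/2})$ of the corresponding $m_t$. By the separation condition, these $N_c$ centers are distinct.

Each node is then within $r_1(2+\pi'^{-1/2})$ of the center of its own community, and strictly farther from every other center. ∎

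## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *Journal of Complexity* 31 (2015), 502–516.

Blanchard, G. and N. Mücke (2018). Optimal rates for regularization of statistical inverse learning problems. *Foundations of Computational Mathematics* 18, 971–1013.

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics* 39, 2330–2355.

Caponnetto, A. and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7, 331–368.

Cattaneo, M. D., Y. Feng, and W. G. Underwood (2024). Uniform inference for kernel density estimators with dyadic data. *Journal of the American Statistical Association* 119. arXiv:2201.05967.

Choi, C. F., Y. Tang, and B. Li (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

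Graham, B. S., F. Niu, and J. L. Powell (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Kostic, V., K. Lounici, P. Novelli, and M. Pontil (2023). Sharp spectral rates for Koopman operator learning. arXiv:2302.02004.

Li, B. and J. Song (2017). Nonlinear sufficient dimension reduction for functional data. *The Annals of Statistics* 45, 1059–1095.

Luo, W. (2026). Supervised Laplacian embedding: Bridging dimensionality reduction and sufficient dimension reduction. arXiv:2611.39253.

Parlett, B. N. (1998). *The Symmetric Eigenvalue Problem*. SIAM.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis* 164, 60–72.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8, 1–230.

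Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Luxburg, U., M. Belkin, and O. Bousquet (2008). Consistency of spectral clustering. *The Annals of Statistics* 36, 555–586.

Wang, Z., S. Zheng, and J. Zhao (in press). Nonlinear analysis of nodal covariates in networks: Dimension reduction and clustering. *Statistica Sinica*. DOI: 10.5705/ss.202025.0362.

Zhao, J., X. Liu, H. Wang, and C. Leng (2022). Dimension reduction for covariates in network data. *Biometrika* 109, 85–102.
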